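# The Chvátal rank of large classes of inequalities of the weak order polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Escobedo and Yasmin obtained large classes of inequalities of the weak order polytope on $n$ alternatives by fixing $k\le 2$ alternatives and treating the rest as interchangeable. All coefficients lie in $\{0,\pm1\}$, and those between interchangeable alternatives equal $-1$. This paper measures how far the construction can go, for every $k$, by its Chvátal rank relative to the axiomatic inequalities. The five facet classes of Escobedo and Yasmin have rank exactly $\lceil\log_2(n-2)\rceil$. Every valid inequality of this form has rank at most $\log_2 n+O((k\log 2k)^{3/2})$. For every sufficiently large $k$, we construct a class of valid inequalities whose rank is $\log_2 n+\Omega(k^{3/2})$ for all $n\ge2k$. These examples are not shown to define facets; for facets, we attain $\log_2n+\Omega(k)$ when $k$ is large and $n\ge 9k$. We also prove that the largest rank of a valid inequality with coefficients in $\{0,\pm1\}$ is $\Theta(n^{3/2})$.

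## 1. Introduction

Rankings with ties arise in consensus ranking and in models of probabilistic choice. Their convex hull is the weak order polytope $P^n_{WO}$. A cutting-plane method for this polytope starts from the inequalities that express totality and transitivity, and then strengthens them. The Chvátal rank of an inequality is the number of rounds of integer rounding needed to derive it from this starting system (Chvátal, 1973).

All facet defining inequalities (FDIs) of $P^n_{WO}$ are known for $n\le5$ (Fiorini and Fishburn, 2004; Regenwetter and Davis-Stober, 2012). Doignon and Fiorini (2001) transferred further FDIs from the clique partitioning polytope, including 2-partition inequalities of Grötschel and Wakabayashi (1990). Escobedo and Yasmin (2020) described valid inequalities (VIs) by signed digraphs with $k$ fixed alternatives and one group of interchangeable alternatives. We call these T$k$ VIs. They proved that five classes with $k\le2$ are FDIs for all $n\ge4$, and they conjectured that larger $k$ yields many more. This raises the question of how much depth can be gained by increasing $k$.

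We know of no earlier rank bounds specific to $P^n_{WO}$. Clique inequalities of the stable set polytope have logarithmic rank (Chvátal, 1973; Hartmann, 1988). Chvátal, Cook and Hartmann (1989) proved lower bounds linear in the number of nodes for several graph polytopes. In the $d$-dimensional cube, the worst rank is quadratic in $d$ (Rothvoß and Sanità, 2017; Del Pia, 2026), but the examples use very large coefficients. For coefficients in $\{0,\pm1\}$, the general upper bound is linear in $d$ (Eisenbrand and Schulz, 2003), which here is $O(n^2)$.

Our main result concerns the largest rank $\varrho(k,n)$ of a T$k$ VI of $P^n_{WO}$. There are absolute constants $c,C>0$ such that, for all sufficiently large $k$ and all $n\ge2k$,
$$
\log_2 n+c\,k^{3/2}\;\le\;\varrho(k,n)\;\le\;\log_2 n+C\,(k\log 2k)^{3/2}.
$$

The upper bound limits the construction. Once the simplest class, T1, and its liftings are available, every T$k$ VI follows in a number of rounds that does not depend on $n$. The lower bound shows that the two costs add: however large $n$ is, the first $\log_2 n$ rounds cannot absorb the rounds required by the fixed alternatives. We also show that every large class of FDIs has rank $\log_2n+O(1)$ as $n$ grows, and that the additive term can be linear in $k$.

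Section 2 gives notation and background. Section 3 computes the ranks of the five known classes and proves the upper bound. Section 4 constructs classes of high rank. Section 5 derives further consequences and states two conjectures. A sampling lemma is proved in the appendix.

## 2. Notation, Definitions, and Background Results

Let $N=[n]$ with $n\ge4$. The characteristic vector of a weak order on $N$ has $x_{ab}=1$ if $a\succeq b$ and $x_{ab}=0$ otherwise, for $a\ne b$. The equivalence classes of a weak order are its *buckets*. A *run* is a sequence of consecutive singleton buckets.

The polytope $P=P^n_{WO}$ is full-dimensional. Write $h(c)=\max_{x\in P}cx$. The *axiomatic relaxation* $L$ is defined by
$$
x_{ab}\le1,\qquad x_{ab}+x_{ba}\ge1,\qquad x_{ab}+x_{bc}-x_{ac}\le1 .
$$
Both $P$ and $L$ are invariant under the reversal $x_{ab}\leftrightarrow x_{ba}$.

The tie variable is $\tau_{ab}=x_{ab}+x_{ba}-1$. On $L$ we have $0\le\tau_{ab}\le x_{ab}$ and $\tau_{ab}+\tau_{bc}-\tau_{ac}\le1$. Let $\tau(A)$ be the sum of $\tau$ over unordered pairs in $A$. For disjoint $A$ and $B$, let $\tau(A,B)$ be its sum over $A\times B$. We write $z_+=\max(z,0)$ and $\binom z2=z(z-1)/2$.

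**Definition 1.** Partition $N$ into a set $K$ of $k$ *fixed* alternatives and a set $J$ of $m=n-k$ *unfixed* alternatives. A *T$k$ digraph* is a choice of $\pi_{ii'},p_i,q_i\in\{0,\pm1\}$ for distinct $i,i'\in K$. Its *T$k$ VI* is $\pi x\le h(\pi)$, where
$$
\pi x=\sum_{i\ne i'\in K}\pi_{ii'}x_{ii'}+\sum_{i\in K,\,j\in J}(p_ix_{ij}+q_ix_{ji})-\sum_{j\ne j'\in J}x_{jj'} .
$$
Keeping the digraph and varying $m$ gives a *large class*. A *lifting* is such an inequality written on a subset of $N$, with all other coefficients zero.

**Definition 2.** The closure $Q'$ of a rational polytope $Q$ consists of the points of $Q$ satisfying $cx\le\lfloor\max_{z\in Q}cz\rfloor$ for all integral $c$. Its $r$th iterate is $Q^{(r)}$. The *rank* of a VI is the least $r$ for which it holds on $L^{(r)}$.

Every closure is a rational polytope, and $F^{(r)}=Q^{(r)}\cap F$ for each face $F$ of $Q$ (Schrijver, 1986, §23.1). The next lemma is a decision-tree form of an argument of Chvátal, Cook and Hartmann (1989) and Eisenbrand and Schulz (2003).

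**Lemma 1.** *Let $Q\subseteq L$ be a rational polytope, and let $c$ and $\beta$ be integral.*

*(a) Suppose that $cx\le\beta+1$ holds on $Q$ and that $F=\{x\in Q:cx=\beta+1\}$ has $F'=\emptyset$. Then $cx\le\beta$ holds on $Q^{(2)}$.*

*(b) Suppose that $cx\le\beta+g$ holds on $Q$ for an integer $g\ge0$. Suppose also that a tree of depth at most $\delta$ branches on equations $x_{ab}=0$ and $x_{ab}=1$, and that $cx\le\beta$ holds on the face of $Q$ at every leaf. Then $cx\le\beta$ holds on $Q^{(2\delta+2g)}$.*

*Proof.* In (a), $Q'\cap F=\emptyset$. Hence $cx<\beta+1$ on $Q'$, and one more round suffices.

For (b), use induction on $\delta+g$. The cases $\delta=0$ and $g=0$ are immediate. Otherwise let $r=2(\delta+g-1)$, and let the root branch on $x_{ab}$. By induction, $cx\le\beta+1$ on $Q^{(r)}$, and $cx\le\beta$ on its two faces $x_{ab}=0$ and $x_{ab}=1$. Thus $0<x_{ab}<1$ on its face $cx=\beta+1$. That face has empty closure, so (a) applies. $\square$

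We use three classical inequalities.

- **(I1)** Every real matrix $\gamma$ satisfies $\big(\sum|\gamma_{uv}|^{4/3}\big)^{3/4}\le2\max\sum\gamma_{uv}y_uz_v$, with the maximum over sign vectors $y,z$ (Littlewood, 1930).
- **(I2)** A polynomial $g$ of degree at most two in independent uniform bits satisfies $(\mathbb Eg^2)^{1/2}\le9\,\mathbb E|g|$ (O'Donnell, 2014, Chapter 9).
- **(I3)** Let $\mathcal F$ be a family of subsets of an $e$-element set, with VC dimension at most $d$, where $d\ge1$. For independent uniform signs $\varepsilon_a$, we have $\mathbb E\max_{F\in\mathcal F}|\sum_{a\in F}\varepsilon_a|=O(\sqrt{de})$ (Dudley, 1978; Vershynin, 2018, §8.3).

Weak orders on $n$ alternatives are the sets $\{(a,b):u_a-u_b\ge0\}$ with $u\in\mathbb R^n$. They therefore have VC dimension at most $n$.

## 3. Constructing Cutting-Plane Derivations

### 3.1. The Five Known Classes

The first lemma adapts the classical lower bound for clique inequalities to rankings.

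**Lemma 2.** *Let $x^0,x^1,\dots,x^M$ be weak orders. Suppose that, on any three alternatives, at most two of $x^1,\dots,x^M$ differ from $x^0$. Then*
$$
x^0+\sum_{a=1}^M y_a(x^a-x^0)\in L^{(r)}\qquad\text{whenever }0\le y_a\le\frac1{2^r+1}\text{ for all }a .
$$

*Proof.* For $r=0$, the restriction of this point to any three alternatives is a convex combination of weak orders.

Suppose that the claim holds for $r$, and put $\nu=2^r+1$. For integral $c$, let $\lambda=\sum_a(cx^a-cx^0)_+$. If $\lambda=0$, the cut with normal $c$ removes none of the points. Otherwise, the points $x^a$ and the induction hypothesis give
$$
\Big\lfloor\max_{L^{(r)}}cx\Big\rfloor-cx^0\ \ge\ \max\{1,\lfloor\lambda/\nu\rfloor\}\ \ge\ \frac{\lambda}{2\nu-1}.
$$
Since $2\nu-1=2^{r+1}+1$, the claim follows. $\square$

The hypothesis holds when $x^0$ has a run of length $M$ and $x^a$ moves the $a$th member of the run into a given bucket $B$ outside the run. Indeed, among three members of the run, moving the one nearest to $B$ does not change their relative order.

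Table 1 rewrites three classes of Escobedo and Yasmin in the form
$$
\sum_a f_a(x)-\tau(J)\le1 .\tag{1}
$$
The fixed alternatives are labeled $1$ and $2$. In each case there are $n-1$ affine forms $f_a$. The other two facet classes, T2-2 and T2-4, are the reversals of T2-1 and T2-3.

**Table 1.** The known classes, with the rankings used to bound their rank

| Class | $f_j$ for $j\in J$ | $f_0$ | Ranking $x^0$ | Extra move |
|---|---|---|---|---|
| T1 | $\tau_{1j}$ | absent | $1\succ$ run on $J$ | none |
| T2-1 | $\tau_{1j}-x_{j2}$ | $x_{12}$ | $2\succ1\succ$ run on $J$ | tie $1$ with $2$ |
| T2-3 | $\tau_{1j}+x_{2j}-1$ | $1-x_{21}$ | $\{1,2\}\succ$ run on $J$ | split into $1\succ2$ |

**Theorem 1 (Known classes).** *For $n\ge4$, each of T1, T2-1, T2-2, T2-3 and T2-4 has rank $\lceil\log_2(n-2)\rceil$. All their liftings to $N$ have at most this rank.*

*Proof.* The axioms give $f_j+f_{j'}-\tau_{jj'}\le1$ and $f_0+f_j\le1$. Set $\tau_{0j}=0$. Suppose that $\sum_{a\in I}f_a-\tau(I)\le1$ has been derived for all index sets $I$ of size $\nu$. If $\nu<|I|\le2\nu-1$, averaging over the $\nu$-subsets of $I$ and using $\tau\ge0$ gives
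$$
\sum_{a\in I}f_a-\tau(I)\le |I|/\nu<2 .
$$
One round lowers the right-hand side to $1$. Hence $r$ rounds handle all sizes from $2$ to $2^r+1$. This proves the upper bounds.

For the lower bound, start from $x^0$ in Table 1. Either move one $j\in J$ into the bucket of $1$, or make the extra move. Each of these $n-1$ moves raises the left-hand side of (1) from $0$ to $1$. The extra move changes only the pair $\{1,2\}$, so Lemma 2 applies. It gives a point of $L^{(r)}$ with value $(n-1)/(2^r+1)$, which violates (1) when $2^r<n-2$. $\square$

### 3.2. Ranking Structures of a General Digraph

Let $L_*$ be obtained from $L$ by adding all liftings of the class T1. By Theorem 1, $L^{(\lceil\log_2n\rceil)}\subseteq L_*$. For disjoint $S,T\subseteq N$, the *2-partition inequality* is
$$
g(S,T):=\tau(S,T)-\tau(S)-\tau(T)\le|S| .\tag{2}
$$

**Lemma 3.** *All inequalities (2) with $|S|\le k$ hold on $L_*^{(4k)}$.*

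*Proof.* They hold on $L_*$ when $|S|\le1$. Let $|S|=a\ge2$, and suppose that $Q\subseteq L$ satisfies them for size $a-1$.

Delete a random element of $S$, and keep each element of $T$ independently with probability $\lambda=(a-1)/a$. A pair within $S$ survives with probability $(a-2)/a\le\lambda^2$. Averaging gives $\lambda^2g(S,T)\le a-1$ on $Q$, and therefore $g(S,T)\le a+2$.

Suppose that a point of $Q$ has $\tau_{ij}=1$ for some $i\in S$ and $j\in T$. Then $\tau_{il}=\tau_{jl}$ for all other $l$, so
$$
g(S,T)=g(S\setminus\{i\},T\setminus\{j\})+1\le a .
$$
Consequently, on any polytope $F\subseteq Q$ on which $g(S,T)>a$, all these $\tau_{ij}$ are smaller than $1$. They all vanish on $F'$, which forces $g(S,T)\le0$ there. Hence $F'=\emptyset$. Two applications of Lemma 1(a) give (2) on $Q^{(4)}$. $\square$

Now fix a T$k$ digraph and a weak order $W$ on $K$. An unfixed alternative $j$ lies either in a bucket of $W$ or in a *gap* above, between or below its buckets. The *gain* of its position is $\sum_i(p_ix_{ij}+q_ix_{ji})$. Let $\alpha$ be the largest gain of a gap, and let $\beta_B$ be the gain of bucket $B$. Comparing $B$ with an adjacent gap shows that $\beta_B\le\alpha+|B|$.

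Let $\theta\ge\alpha$ be the least integer for which the numbers $d_B=(\beta_B-\theta)_+$ sum to at most $m$. Note that $d_B\le|B|$. Up to a constant, the part of $\pi x$ that involves $J$ is
$$
\Gamma(x)=\sum_{i\in K,\,j\in J}(p_ix_{ij}+q_ix_{ji})-\tau(J).
$$

**Lemma 4.** *If $x\in L_*^{(4k)}$ agrees with $W$ on $K$, then*
$$
\Gamma(x)\le m\theta+\sum_B\binom{d_B+1}2 .
$$
*Some weak order extending $W$ attains this bound. If $m\ge k$, then $\theta=\alpha$, and the bound is attained by tying $d_B$ unfixed alternatives with each $B$ and placing the others as a run in a best gap.*

*Proof.* Choose representatives $i_1\succ\dots\succ i_\ell$ of the buckets. By the axioms, $x_{ij}$ and $x_{ji}$ are unchanged when $i$ is replaced by a member of the same bucket, and
$$
0\le1-x_{i_1j}\le x_{ji_1}\le1-x_{i_2j}\le\dots\le x_{ji_\ell}\le1 .
$$
The successive differences form a probability distribution on the positions of $j$. It gives the bucket of $i$ probability $\tau_{ij}$, and its mean gain is $\sum_i(p_ix_{ij}+q_ix_{ji})$. Let $S$ contain $d_B$ members of each bucket $B$. By Lemma 3,
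$$
\Gamma(x)\le m\theta+\tau(S,J)-\tau(J)\le m\theta+|S|+\tau(S),
$$
which is the stated bound.

Tying $d_B$ unfixed alternatives with $B$ contributes $d_B\theta+\binom{d_B+1}2$. It remains to place each other unfixed alternative so that it adds $\theta$. If $\theta=\alpha$, use a run in a best gap. If $\theta>\alpha$, the minimality of $\theta$ gives $m-\sum d_B<|\{B:\beta_B\ge\theta\}|$. Put the remaining alternatives in distinct buckets of this set, where each adds $\beta_B-d_B=\theta$. $\square$

**Theorem 2 (Lower bound for all FDIs).** *If $k\ge1$ and $n\ge2k+2$, every T$k$ VI that is an FDI has rank at least $\log_2(n-2k)$.*

*Proof.* Since $m\ge3$, the facet differs from the facet $\tau_{jj'}=0$. Hence one of its vertices ties two unfixed alternatives. Let $W$ be the restriction of this vertex to $K$. Some $d_B$ is positive, since otherwise the vertex would have $\Gamma\le m\alpha-1$ and would not be optimal.

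Take the optimal extension of $W$ from Lemma 4, and move one unfixed alternative from $B$ into the run. The resulting ranking has value $h(\pi)-1$. Its run has length $M\ge m-k+1$, and moving any member of the run into $B$ gains $1$. By Lemma 2, the VI fails on $L^{(r)}$ whenever $2^r<m-k$. $\square$

### 3.3. An Upper Bound for Every Digraph

For $I\subseteq N$, let $\pi^I$ be obtained from $\pi$ by setting all coefficients outside $I\times I$ to zero. The following lemma is proved in Appendix A.

**Lemma 5 (Sampling).** *Let $\pi$ come from a T$k$ digraph, where $k\ge1$.*

*(a) For every $I$, the inequality $\pi^Ix\le h(\pi^I)+3k^2$ holds on $L_*^{(4k)}$.*

*(b) For a uniformly random $I\subseteq N$, we have $4\,\mathbb Eh(\pi^I)\le h(\pi)+O((k\log2k)^{3/2})$, with an absolute implied constant.*

**Theorem 3 (Upper bound).** *For $k\ge1$ and every $n$, each T$k$ VI holds on $L_*^{(r)}$ for some $r=O((k\log2k)^{3/2})$. Its rank is therefore at most $\log_2n+O((k\log2k)^{3/2})$.*

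*Proof.* Put $Q=L_*^{(4k)}$. For $a\le k$, let $R(a)$ be the number of rounds after which $Q$ satisfies all liftings of VIs with at most $a$ fixed alternatives. Then $R(0)=0$.

Consider such a vector $\pi$ with a fixed set $K$ of size $a\ge1$. For a uniformly random $I$ we have $\pi=4\,\mathbb E\pi^I$. By Chebyshev's inequality, $|I\cap K|>3a/4$ has probability at most $4/a$. Use Lemma 5(a) for these exceptional sets, and the definition of $R$ for the others. On $Q^{(R(\lfloor3a/4\rfloor))}$ this gives
$$
\pi x\le4\,\mathbb Eh(\pi^I)+48a\le h(\pi)+O((a\log2a)^{3/2}).
$$

Next, sort $K$ by binary insertion, branching on both $x_{ii'}$ and $x_{i'i}$ at each comparison. This tree has depth $O(a\log2a)$. The axioms propagate both weak and strict comparisons, so on each nonempty leaf face $x$ agrees with a weak order on $K$. By Lemma 4, $\pi x\le h(\pi)$ on that face.

Lemma 1(b) now gives $R(a)\le R(\lfloor3a/4\rfloor)+O((a\log2a)^{3/2})$. Summing the geometric series completes the proof. $\square$

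By Theorems 2 and 3, the members of any large class that are FDIs have rank $\log_2n+O(1)$ as $n$ grows.

## 4. Constructing Classes of High Rank

Both constructions work in two stages. First, a fractional point hides an inconsistency among the unfixed alternatives for about $\log_2(m/k)$ rounds. Second, the point moves along a segment toward $P$, and each round removes only a small part of that segment.

### 4.1. Building Blocks

Let $\mathcal B$ be a partition of $K$. Let $d=(d_B)_{B\in\mathcal B}$ and $\mu$ be nonnegative, and write $|d|=\sum d_B$. Define the point $X(\mathcal B,d,\mu)$ by $x_{ab}=x_{ba}=(1+\tau_{ab})/2$, where the ties on $K$ are those of $\mathcal B$ and
$$
\tau_{ij}=d_B/m\quad(i\in B,\ j\in J),\qquad \tau_{jj'}=\mu\Big/\binom m2\quad(j,j'\in J).
$$

For integral $d$ with $|d|\le m$, put $\mu(d)=\sum\binom{d_B}2$ and $X(\mathcal B,d)=X(\mathcal B,d,\mu(d))$. This point lies in $P$. To obtain it, tie disjoint random sets of $d_B$ unfixed alternatives with the blocks $B$, leave the others as singletons, and order the buckets at random.

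**Lemma 6 (Delay).** *If $d$ is integral and $2|d|(2^r+1)\le m$, then for every $z\in P$,*
$$
X(\mathcal B,d)+\tfrac12\big(z-X(\mathcal B,0)\big)\in L^{(r)} .
$$

*Proof.* Apply Lemma 2 to a run on all of $J$, with moves into one block $B$ and all weights equal to $2|d|/m$. Average the resulting point with its reversal. A convex combination of these points over the blocks $B$ gives $X(\mathcal B,2d,0)\in L^{(r)}$.

We also have $X(\mathcal B,2d)\in P$ and $2\mu(d)\le\mu(2d)$. By convexity, $X(\mathcal B,2d,2\mu(d))\in L^{(r)}$. This point equals $2X(\mathcal B,d)-X(\mathcal B,0)$, and its midpoint with $z$ is the required point. $\square$

The next lemma is a version of the method of Rothvoß and Sanità (2017).

**Lemma 7 (Slow progress).** *Let $x^0\in P$, $x^0+\Delta\in L^{(r)}$ and $R>0$. Suppose that every integral $c$ with $c\Delta>h(c)-cx^0$ satisfies $c\Delta\ge R$. Then every VI violated by $x^0+\Delta/2$ has rank at least $r+R/2$.*

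*Proof.* We show by induction that $x^0+(1-l/R)\Delta\in L^{(r+l)}$ for integers $0\le l\le R$. If $c\Delta\le h(c)-cx^0$, the whole segment satisfies $cx\le h(c)$, so no cut with normal $c$ removes any of it. For every other integral $c$, increasing $l$ by one lowers $cx$ by at least $1$, which covers the rounding. Taking $l=\lfloor R/2\rfloor$ and using convexity proves the lemma. $\square$

### 4.2. A Class of Facet Defining Inequalities

The inequality $g(K,J)\le k$ is a T$k$ VI. Doignon and Fiorini (2001) determined when it is an FDI; we include a short proof for the range needed here.

**Theorem 4 (High-rank FDIs).** *For all sufficiently large $k$ and all $n\ge9k$, the inequality $g(K,J)\le k$ is an FDI of rank $\log_2n+\Theta(k)$.*

*Proof.* Its slack at a weak order is $\sum_B\binom{|B\cap J|-|B\cap K|}2$, summed over all buckets. It is therefore tight when each bucket has as many unfixed as fixed alternatives, or one more.

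Suppose that $cx$ is constant on the tight rankings. Swap adjacent buckets of the forms $\{j\},\{j'\}$, then $\{i,j\},\{j'\}$, and then $\{i,j\},\{i',j'\}$. This shows in turn that $c_{jj'}=c_{j'j}$, $c_{ij'}=c_{j'i}$ and $c_{ii'}=c_{i'i}$. Merging $\{i,j\}$ with $\{j'\}$ gives $c_{ij'}=-c_{jj'}$. Hence all $c_{ij}$ equal some $\lambda$ and all $c_{jj'}$ equal $-\lambda$. Merging $\{i,j\}$ with $\{i',j'\}$ gives $c_{ii'}=-\lambda$. Thus the inequality is an FDI.

The upper bound on its rank follows from Lemma 3. For the lower bound, choose $i_0\in K$ and a set $K'\subseteq K\setminus\{i_0\}$ of size $2a$, where $a=\lfloor(k-1)/2\rfloor$. For $Y\subseteq K'$, let $\mathcal B_Y$ consist of the block $Y\cup\{i_0\}$ and singletons. Put $d^Y_B=|B|$. Let $e^Y$ agree with $d^Y$, except that it equals $a+1$ on the block of $i_0$. With $Y$ uniformly random, set
$$
x^0=\tfrac78\,\mathbb EX(\mathcal B_Y,d^Y)+\tfrac18\,\mathbb EX(\mathcal B_Y,e^Y).
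$$
The slack at $x^0$ is $\frac18\mathbb E\binom{a-|Y|}2=a/32$.

Let $z$ be the mean of $X(\mathcal B_Y,0)$ over the sets with $|Y|=a$, and put $\Delta=\frac12(z-\mathbb EX(\mathcal B_Y,0))$. Then $\Delta$ equals $-1/(16(2a-1))$ on the ordered pairs of $K'$ and vanishes elsewhere. Adding $\Delta$ lowers the slack by $a/8$, so $x^0+\Delta/2$ violates the inequality. Since $|d^Y|,|e^Y|\le2k$, averaging Lemma 6 gives $x^0+\Delta\in L^{(r)}$ for $r=\lfloor\log_2(m/8k)\rfloor$.

For integral $c$, put $\gamma_{ii'}=c_{ii'}+c_{i'i}$ on the unordered pairs of $K'$. The function $h(c)-cX(\mathcal B_Y,e^Y)$ is a nonnegative quadratic polynomial in the indicator vector of $Y$. Its Fourier coefficients of degree two are $-\gamma_{ii'}/8$. By (I2) and the integrality of $\gamma$,
$$
h(c)-cx^0\ge\frac{\|\gamma\|_2}{576}\ge\frac{\|\gamma\|_1^{1/2}}{576},\qquad\text{while}\qquad c\Delta\le\frac{\|\gamma\|_1}{16a}.
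$$
If $c\Delta>h(c)-cx^0$, then $\|\gamma\|_1^{1/2}>a/36$, and so $c\Delta>a/(36\cdot576)$. Lemma 7 gives rank at least $r+\Omega(k)=\log_2n+\Omega(k)$. $\square$

### 4.3. A Class of Nearly Maximal Rank

The exponent $3/2$ comes from ordering two sets against a random sign matrix. This effect is familiar from tournaments (Spencer, 1971; Fernandez de la Vega, 1983; Alon, 2002). The construction lets the matrix be exploited only when two switches are both on. The unfixed alternatives impose a penalty on exactly that state.

**Theorem 5 (High-rank VIs).** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$, some T$k$ digraph yields a VI of rank at least $\log_2n+ck^{3/2}$ for all $n\ge2k$.*

*Proof.* **Step 1: the digraph.** Let $s$ be the power of two with $k/30<s\le k/15$, and take disjoint sets $U,V$ of size $s$. There are an absolute constant $C_0\ge1$ and a matrix $H\in\{\pm1\}^{U\times V}$ with zero row and column sums such that
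$$
\sum_{u,v}H_{uv}x_{uv}\le C_0s^{3/2}\qquad\text{for every weak order.}\tag{3}
$$
Indeed, (I3) gives a sign matrix $H_0$ of order $s/2$ for which this sum is always $O(s^{3/2})$ in absolute value. Take $H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}$.

Let $t$ be the least positive even integer with $t^2\ge2C_0s^{3/2}$. For large $k$ we have $14t<s$ and $t^2\le3C_0s^{3/2}$. The fixed set consists of the following disjoint sets:

- $U,V,A_0,A_1,A_2,A_3$, each of size $s$;
- $Z_0,Z_1$, each of size $4s$;
- $G_0,G_1$, each of size $2t$, and $G_2,G_3$, each of size $t$;
- $k-14s-6t$ further alternatives, all of whose coefficients are zero.

Give weight $\omega=-1$ to $7t^2/2$ pairs of $G_0\times G_1$ and to all $t^2$ pairs of $G_2\times G_3$. Give weight $\omega=1$ to $3t^2/2$ pairs of each $G_e\times G_f$ with $e\in\{0,1\}$ and $f\in\{2,3\}$. All other pairs have $\omega=0$. Put $A=A_0\cup\dots\cup A_3$. Up to an additive constant, $\pi x$ is $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
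$$
\begin{aligned}
\Psi_1&=\sum_{u,v}H_{uv}x_{uv}+\big[\tau(U,A_0)-\tau(U,A_1)+\tau(A_0,A_1)\big]\\
&\qquad+\big[\tau(V,A_2)-\tau(V,A_3)+\tau(A_2,A_3)\big],\\
\Psi_2&=\tau(A,Z_0)+\tau(A,Z_1)-\tau(Z_0,Z_1),\\
\Psi_3&=\sum_{e=0}^3\tau(G_e,A_e),\\
\Psi_4&=\sum_{\{a,b\}}\omega_{ab}\tau_{ab}+\tau(G_0\cup G_1,J)-\tau(G_2\cup G_3,J)-\tau(J).
\end{aligned}
$$
No pair of alternatives occurs twice. Hence this is a T$k$ digraph, and it does not depend on $n$.

**Step 2: the right-hand side.** Put $\Psi^*=18s^2+6ts+4t^2$. We claim that
$$
\max_P\Psi\le\Psi^*+2t.\tag{4}
$$

Take an optimal weak order. The members of $A_0$ have no coefficients among themselves, and they have identical coefficients with every other alternative. We may therefore move them all into the bucket of a member with the largest contribution. Do the same for $A_1,A_2,A_3,Z_0,Z_1$. Let $\tau_{ef}$ indicate whether $A_e$ and $A_f$ are tied.

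For a bucket $B$, put $w(B)=|B\cap(G_0\cup G_1)|-|B\cap(G_2\cup G_3)|$. By Lemma 4, the optimal contribution of the unfixed alternatives is $\sum_B\binom{w(B)_++1}2$.

Suppose that a member of $G_e$ is not tied with $A_e$. Move it there, and place $J$ optimally again. This raises $\Psi_3$ by $s$ and lowers $\Psi_4$ by at most $6t+8t<s$, a contradiction. Hence each $G_e$ is tied with $A_e$, and $\Psi_3=6ts$.

Each bracket in $\Psi_1$ is at most $s^2$. Suppose that $\tau_{01}=0$, and that exactly $l$ members of $U$ are not tied with $A_0$. The first bracket is then at most $s^2-ls$. For $a\in A_0$, the zero column sums give
$$
\sum H_{uv}x_{uv}=\sum H_{uv}(x_{uv}-x_{av})\le ls .
$$
Thus $\Psi_1\le2s^2$. The same holds if $\tau_{23}=0$, by the zero row sums. Together with (3), this yields
$$
\Psi_1\le2s^2+\tfrac12t^2\,\tau_{01}\tau_{23}.\tag{5}
$$

We always have $\Psi_2\le16s^2$ and $\Psi_4\le6t^2+\binom{4t+1}2\le16t^2$. If the sets $A_e$ occupy three or more buckets, one of them is tied with neither $Z_0$ nor $Z_1$. Then $\Psi_2\le12s^2$, and so $\Psi<\Psi^*$. The remaining cases are listed in Table 2.

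**Table 2.** Ranking structures in which the sets $A_e$ occupy at most two buckets, with values in units of $t^2$

| Buckets | $\sum\omega_{ab}\tau_{ab}$ | $\frac12\sum_B w(B)_+^2$ | Total |
|---|---|---|---|
| $\{0,1,2,3\}$ | $3/2$ | $2$ | $7/2$ |
| $\{0,1\},\{2,3\}$ | $-9/2$ | $8$ | $7/2$ |
| $\{0,2\},\{1,3\}$ or $\{0,3\},\{1,2\}$ | $3$ | $1$ | $4$ |
| $0$ alone or $1$ alone | $2$ | $2$ | $4$ |
| $2$ alone or $3$ alone | $-1/2$ | $9/2$ | $4$ |

The table omits the term $\frac12\sum w(B)_+$, which lies in $[0,2t]$. In these cases, therefore,
$$
0\le\Psi_4-4t^2+\tfrac12t^2\,\tau_{01}\tau_{23}\le2t.\tag{6}
$$
Adding (5), (6) and the bounds on $\Psi_2$ and $\Psi_3$ proves (4).

**Step 3: two distributions with the same ties.** Let $\sigma\in\{0,1\}^4$, and let $\xi$ be an independent uniform bit. Put $\xi'=1-\xi$ if $\sigma_0=\sigma_2$, and $\xi'=\xi$ otherwise. Then $\xi'$ is also a uniform bit independent of $\sigma$. Define a partition $\mathcal B$ of $K$ as follows.

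- The sets $Z_0$ and $Z_1$ lie in two different blocks, and $A_e\cup G_e$ joins $Z_{\sigma_e}$.
- If $\sigma_0=\sigma_1$ and $\xi=1$, then $U$ is *scattered* into singletons. Otherwise it joins $A_0$.
- If $\sigma_2=\sigma_3$ and $\xi'=1$, then $V$ is scattered. Otherwise it joins $A_2$.
- All other fixed alternatives are singletons.

Put $d_B=w(B)_+$. At $X(\mathcal B,d)$ all coordinates $x_{uv}$ are equal, so the $H$-term vanishes. Thus $\Psi_1=2s^2$, $\Psi_2=16s^2$ and $\Psi_3=6ts$. By (6),
$$
\Psi(X(\mathcal B,d))\ge\Psi^*-\tfrac12t^2\,\tau_{01}\tau_{23}.\tag{7}
$$

Let $\mathbb E_{\rm odd}$ and $\mathbb E_{\rm even}$ take $\sigma$ uniformly among the vectors of odd and even weight. We claim that
$$
\mathbb E_{\rm odd}X(\mathcal B,0)=\mathbb E_{\rm even}X(\mathcal B,0).\tag{8}
$$
Under both distributions, any three bits of $\sigma$ are independent and uniform. For a pair outside $U\times V$, the probability of a tie given $\sigma$ depends on at most three bits. For a pair in $U\times V$, the identity $\xi\xi'\tau_{02}=0$ gives
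$$
\tau_{uv}=\tau_{02}(1-\xi\tau_{01})(1-\xi'\tau_{23})=\tau_{02}-\xi\tau_{01}\tau_{02}-\xi'\tau_{02}\tau_{23}.
$$
The conditional mean of each term again depends on at most three bits. This proves (8).

For odd $\sigma$ we have $\tau_{01}\tau_{23}=0$. Under the even distribution, $U$ and $V$ are both scattered with probability $1/8$.

**Step 4: a direction.** Let $\mathcal E$ be the convex hull of the vectors $x^W-\frac12\mathbf 1$, where $W$ ranges over the linear orders of $U\cup V$. Extend these vectors by zero on all other pairs.

If $U$ and $V$ are both scattered, then $X(\mathcal B,d)+\mathcal E$ and $X(\mathcal B,0)+\mathcal E$ lie in $P$. To see this, place $W$ above a ranking of the other alternatives, place $W$ below the reversal of that ranking, and average.

For a real vector $c$, put $\gamma_{uv}=c_{uv}-c_{vu}$. Exchanging adjacent runs on $U'\subseteq U$ and $V'\subseteq V$ changes $cx^W$ by $\pm\sum_{U'\times V'}\gamma_{uv}$. Since $\mathcal E=-\mathcal E$, each such sum has absolute value at most $2\max_{\mathcal E}cx$. A sum $\sum\gamma_{uv}y_uz_v$ with sign vectors $y,z$ is a signed combination of four such sums. By (I1),
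$$
\max_{x\in\mathcal E}cx\ge\|\gamma\|_{4/3}/16.\tag{9}
$$

Define $D_{uv}=-D_{vu}=H_{uv}/(16\sqrt s)$, and let $D$ vanish on all other pairs. Hölder's inequality gives $\|\gamma\|_1\le\sqrt s\,\|\gamma\|_{4/3}$. By (9), $cD\le\max_{\mathcal E}cx$ for every $c$, so $D\in\mathcal E$.

**Step 5: the rank.** By Steps 3 and 4, the point $z=\mathbb E_{\rm even}X(\mathcal B,0)+D/8$ lies in $P$. Put $r=\lfloor\log_2(m/k)\rfloor$. Since $|d|\le4t$ and $16t\le k$, Lemma 6 applies. Averaging it and using (8) gives
$$
\mathbb E_{\rm odd}X(\mathcal B,d)+D/16\in L^{(r)}.
$$

Let $X_*$ be one of the points $X(\mathcal B,d)$ with both $U$ and $V$ scattered. Set
$$
\epsilon=\frac1{2000\,C_0},\qquad x^0=(1-\epsilon)\,\mathbb E_{\rm odd}X(\mathcal B,d)+\epsilon X_*,\qquad\Delta=D/32 .
$$
By convexity, $x^0+\Delta\in L^{(r)}$. By (4) and (7), the slack of the VI at $x^0$ is at most $2t+\epsilon t^2/2$. For large $k$, this is less than $\pi\Delta/2=s^{3/2}/1024$. Hence $x^0+\Delta/2$ violates the VI.

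Finally, let $c$ be integral. Since $X_*+\mathcal E\subseteq P$, inequality (9) and the integrality of $\gamma$ give
$$
h(c)-cx^0\ge\epsilon\,(h(c)-cX_*)\ge\frac{\epsilon}{16}\|\gamma\|_1^{3/4},\qquad\text{while}\qquad c\Delta\le\frac{\|\gamma\|_1}{512\sqrt s}.
$$
If $c\Delta>h(c)-cx^0$, then $\|\gamma\|_1^{1/4}>32\epsilon\sqrt s$, and so $c\Delta>2048\,\epsilon^4s^{3/2}$. By Lemma 7, the rank is at least $r+1024\,\epsilon^4s^{3/2}$. Since $r\ge\log_2n-\log_2k-2$ and $s>k/30$, the theorem follows. $\square$

## 5. Further Consequences and Conjectures

The five known classes do not remove the difficulty in Theorem 5. By Theorem 1, they and their liftings all hold on $L^{(\lceil\log_2n\rceil)}$. If they are all added to $L$, the class of Theorem 5 therefore still needs $\Omega(k^{3/2})$ rounds. By Theorem 3, no T$k$ VI then needs more than $O((k\log2k)^{3/2})$.

With $k=\lfloor n/2\rfloor$, the construction is optimal up to a constant factor among all inequalities with coefficients in $\{0,\pm1\}$, whether or not they have interchangeable alternatives.

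**Theorem 6.** *The largest rank of a VI $\pi x\le h(\pi)$ of $P^n_{WO}$ with all $\pi_{ab}\in\{0,\pm1\}$ is $\Theta(n^{3/2})$.*

*Proof.* The lower bound follows from Theorem 5. For the upper bound, let $R(e)$ be the largest rank when $\pi$ has at most $e$ nonzero entries. Sorting $N$ gives a tree of depth $O(n\log n)$ whose nonempty leaf faces are vertices of $P$. By Lemma 1(b), $R(16)=O(n\log n)$.

Suppose that $\pi$ has $e>16$ nonzero entries. Assign them independently and uniformly to two vectors, so that $\pi=\pi^++\pi^-$. By Chebyshev's inequality, both vectors have at most $3e/4$ nonzero entries with probability at least $3/4$. By (I3) and Markov's inequality, $\max_P|(\pi^+-\pi^-)x|=O(\sqrt{ne})$ with probability at least $1/2$. For a split with both properties,
$$
h(\pi^+)+h(\pi^-)\le h(\pi)+O(\sqrt{ne}).
$$
Lemma 1(b) gives $R(e)\le R(\lfloor3e/4\rfloor)+O(\sqrt{ne}+n\log n)$. Hence $R(n^2)=O(n^{3/2})$. $\square$

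Two gaps remain. The second terms in Theorems 3 and 5 differ by a factor of order $(\log k)^{3/2}$. Also, we have not shown that the VIs of Theorem 5 are FDIs, so for FDIs our lower bound on the second term is only linear in $k$.

**Conjecture 1.** Every T$k$ VI has rank at most $\log_2n+O(k^{3/2})$.

**Conjecture 2.** For every sufficiently large $k$, some T$k$ digraph yields FDIs of rank $\log_2n+\Omega(k^{3/2})$ for all large $n$.

Conjecture 1 would follow from Lemma 5(b) with error $O(k^{3/2})$.

## Appendix A. Proof of the Sampling Lemma

### A.1. Sampling an Arbitrary Objective

We first show that, for any $\pi$ with entries in $[-1,1]$ on $n\ge2$ alternatives,
$$
4\,\mathbb Eh(\pi^I)\le h(\pi)+O((n\log n)^{3/2}).\tag{10}
$$
Estimates of this kind were studied for dense constraint problems by Alon et al. (2003) and for the cut norm by Rudelson and Vershynin (2007). Our proof adapts the contraction argument of Maurer (2016) to a quadratic objective.

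Let $\ell=\lceil\log_2n\rceil$ and $\Lambda=2(\ell+1)$. Represent weak orders by labels $\rho_i\in[2^\ell]$, with $x_{ij}=[\rho_i\le\rho_j]$. There are vectors $a(\lambda)$ and $b_{ij}(\lambda')$ of squared norm at most $\Lambda$ such that
$$
\langle a(\lambda),b_{ij}(\lambda')\rangle=\pi_{ij}[\lambda\le\lambda']+\pi_{ji}[\lambda'\le\lambda].
$$
Their coordinates are indexed by two copies of the dyadic intervals. The two halves of $a(\lambda)$ indicate partitions of $[\lambda,2^\ell]$ and $[1,\lambda]$ into at most $\ell+1$ dyadic intervals. The two halves of $b_{ij}(\lambda')$ equal $\pi_{ij}$ and $\pi_{ji}$ on the intervals containing $\lambda'$, and vanish elsewhere.

Let $\zeta_1,\dots,\zeta_n$ be independent vectors with independent centered Gaussian entries of variance $2\Lambda$. For every vector $v$ and every label $\lambda$,
$$
\mathbb E|\langle\zeta_i,v\rangle|\ge\sqrt\Lambda\,\|v\|_2\ge\langle a(\lambda),v\rangle.\tag{11}
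$$

Put $u_i=2$ for $i\in I$, and $u_i=0$ otherwise. For $0\le l\le n$, let $u^l_j=1$ if $j\le l$, and $u^l_j=u_j$ if $j>l$. Define
$$
F_l(\rho)=\sum_{i\ne j}u^l_iu^l_j\,\pi_{ij}[\rho_i\le\rho_j]+\sum_{i\le l}\sum_{j\ne i}u^l_j\langle\zeta_i,b_{ij}(\rho_j)\rangle .
$$
Then $\max F_0=4h(\pi^I)$. We claim that $\mathbb E\max F_{l-1}\le\mathbb E\max F_l$.

Condition on everything except $u_l$ and $\zeta_l$. Put
$$
v(\rho)=\sum_{j\ne l}u^l_jb_{lj}(\rho_j),\qquad \eta(\lambda)=\sum_{i<l}\langle\zeta_i,b_{il}(\lambda)\rangle .
$$
There is a function $\Phi$ such that
$$
F_{l-1}=\Phi+u_l\big(\langle a(\rho_l),v\rangle+\eta(\rho_l)\big),\qquad F_l=G+\langle\zeta_l,v\rangle,
$$
where $G=\Phi+\langle a(\rho_l),v\rangle+\eta(\rho_l)$. Neither $\Phi$ nor $v$ depends on $\rho_l$, $u_l$ or $\zeta_l$.

Let $\rho^+$ and $\rho^-$ maximize $F_{l-1}$ for $u_l=2$ and $u_l=0$, respectively. The label $\rho_l$ is irrelevant when $u_l=0$, so we may take $\rho^-_l=\rho^+_l=\lambda$. Then
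$$
\mathbb E_{u_l}\max F_{l-1}=\tfrac12\big(G(\rho^+)+G(\rho^-)\big)+\tfrac12\langle a(\lambda),v(\rho^+)-v(\rho^-)\rangle .
$$
In $F_l$, choose $\rho^+$ or $\rho^-$ according to the sign of $\langle\zeta_l,v(\rho^+)-v(\rho^-)\rangle$, using a fair coin if it is zero. This gives
$$
\mathbb E_{\zeta_l}\max F_l\ge\tfrac12\big(G(\rho^+)+G(\rho^-)\big)+\tfrac12\mathbb E|\langle\zeta_l,v(\rho^+)-v(\rho^-)\rangle| .
$$
The claim follows from (11).

Finally,
$$
\mathbb E\max F_n\le h(\pi)+\sum_j\mathbb E\max_\lambda\sum_{i\ne j}\langle\zeta_i,b_{ij}(\lambda)\rangle .
$$
Each maximum is over $2^\ell$ centered Gaussians of variance at most $2n\Lambda^2$, so its mean is at most $2\Lambda\sqrt{n\ell}$. This proves (10).

### A.2. Removing the Dependence on the Number of Alternatives

For $I\subseteq N$, put $K'=I\cap K$, $J'=I\cap J$ and $m'=|J'|$. Define
$$
\kappa(I)=m'\sum_{i\in K'}\max(p_i,q_i)-\binom{m'}2,\qquad \tilde h(K',m')=h(\pi^I)-\kappa(I).
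$$

On $L$ we have $p_ix_{ij}+q_ix_{ji}-\max(p_i,q_i)\le\tau_{ij}$. By Lemma 3, every $x\in L_*^{(4k)}$ satisfies
$$
\pi^Ix-\kappa(I)\le k(k-1)+\tau(K',J')-\tau(J')\le k^2+\binom k2\le2k^2 .
$$
Now rank $J'$ as a run. Place each $i\in K'$ above it if $p_i\ge q_i$, and below it otherwise. This shows that $\tilde h\ge-k^2$. Part (a) of Lemma 5 follows, and so does $-k^2\le\tilde h\le2k^2$.

We next show that $\tilde h(K',m')$ is constant for $m'\ge5k$. By Lemma 4, some optimal ranking has at most $k$ unfixed alternatives outside one run. That run has length at least $4k$. Suppose that some $i\in K'$ earns less than $\max(p_i,q_i)$ from each member of the run. Moving $i$ across the run gains at least $4k$, and it loses at most $2$ on each of at most $2k-1$ other pairs. This contradicts optimality.

Hence adding or deleting a member of the run leaves $\pi^Ix-\kappa(I)$ unchanged. It follows that $\tilde h(K',m'\pm1)\ge\tilde h(K',m')$ for all $m'\ge5k$, which proves constancy.

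Since $\kappa$ is a sum over pairs, $4\,\mathbb E\kappa(I)=\kappa(N)$. The error in part (b) is therefore
$$
E(m)=4\,\mathbb E\tilde h(K',m')-\tilde h(K,m).
$$
If $m\le20k$, then (10) gives the required bound. If $m\ge20k$, Chebyshev's inequality gives $\Pr(m'<5k)\le1/(5k)$. Thus $E(m)$ is within $3k$ of $4\,\mathbb E\tilde h(K',5k)-\tilde h(K,5k)$, which does not depend on $m$. Hence $E(m)\le E(20k)+6k$, and part (b) follows. $\square$
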